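# A Short Proof of the Risk Bound for Outcome Weighted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outcome weighted learning estimates an individualized treatment rule by fitting a support vector machine in which patients are weighted by their outcomes. The main theorem of Zhao, Zeng, Rush & Kosorok (2012) is a finite sample bound on the value lost by this rule under a geometric noise condition. We give a short proof of a sharper inequality, with explicit constants, and deduce their theorem for all values of its parameters. The stochastic error is bounded by one induction on the sample size, and the approximation error by one Gaussian integral. Apart from elementary Hilbert space theory, the only result we quote is the bounded differences inequality.

**Keywords**

Individualized Treatment Rule; Weighted Support Vector Machine; Risk Bound; Geometric Noise; Clipping

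## 1. INTRODUCTION

Patients with the same diagnosis often benefit from different treatments, and a randomized trial can be used to learn which treatment suits whom. Zhao, Zeng, Rush & Kosorok (2012) recast this task as weighted classification and solved it with a support vector machine, a method they called outcome weighted learning (OWL). Their main result, Theorem 3.4, bounds with high probability the gap in expected outcome between the estimated rule and the best rule.

The original proof has several layers. It compares the classification and hinge risks through the transform of Bartlett, Jordan & McAuliffe (2006), and establishes supremum, variance and entropy bounds for a class of regularized losses. It also imports three theorems from Steinwart & Scovel (2007): a covering number estimate, an approximation theorem, and an oracle inequality resting on Talagrand's inequality and local Rademacher averages.

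Later work removes some of these layers. The simplest analysis of OWL that we know is that of Wang (2026, Theorem 3.2 and Corollary 3.4), who avoids covering numbers by using strong convexity, as in Sridharan, Shalev-Shwartz & Srebro (2008) and Bach (2024, Proposition 4.6). Wang states a bound in expectation and quotes the approximation bound from Steinwart & Scovel (2007) and Zhou et al. (2017). Bounds in expectation also follow from stability (Bousquet & Elisseeff 2002). The tail bounds given by these two methods are, however, weaker than the one stated by Zhao et al.; see Section 3.3. There are also oracle inequalities for clipped estimators that need no entropy assumption (Steinwart & Christmann 2008, Theorem 7.22; Fiedler 2026), but they again rest on localization.

In this paper we prove the stated theorem directly. Clipping a decision function to $[-1,1]$ preserves the treatment rule and makes the hinge loss bounded and linear. If the penalty is kept inside the supremum of the resulting empirical process, the whole stochastic error becomes one random variable with bounded differences of order $1/n$. Its mean is bounded by an induction that ends with the parallelogram law. No covering numbers, variance bounds, localization or population minimizer are needed.

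The underlying ideas have earlier sources. Clipping was used for support vector machines by Steinwart, Hush & Scovel (2006), among others, and Proposition 3.1 below is a weighted form of an inequality of Zhang (2004). Keeping the penalty inside the supremum is the offset method, developed for regularized estimators in Zhang (2023, Chapter 6); see also Liang, Rakhlin & Sridharan (2015). Our induction merges symmetrization with Meir & Zhang's (2003) proof of the contraction principle, in the style of the potential arguments of online learning (Rakhlin, Shamir & Sridharan 2012). Enlarging the two classes and smoothing their sign function follows Steinwart & Scovel (2007, Theorem 2.7) and Steinwart & Christmann (2008, Theorem 8.18). Our contribution is to shorten and combine these ideas into a complete elementary proof.

Section 2 describes the estimator. Section 3 states the results and outlines the argument, and Section 4 compares it with earlier ones. The Appendix contains the remaining proofs.

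## 2. METHODOLOGY

### 2.1 Individualized Treatment Rule (ITR)

A patient has prognostic variables $X\in\mathcal X\subset\mathbb R^d$, receives a treatment $A\in\{-1,1\}$ independently of $X$, and obtains a bounded nonnegative reward $R$. Let $P$ be the law of $(X,A,R)$ and let $\pi=P(A=1)\in(0,1)$. Put

$$W=\frac{R}{A\pi+(1-A)/2},\qquad Y=AW,$$

and fix $M>0$ with $0\le W\le M$. Write $\mu_a(x)=E(R\mid X=x,A=a)$ and $\mu=\mu_1-\mu_{-1}$. Then

$$E(Y\mid X)=\mu(X),\qquad |\mu(X)|\le \mu_1(X)+\mu_{-1}(X)=E(W\mid X)\le M. \tag{2.1}$$

A measurable function $f$ defines the ITR $\operatorname{sign}f$, where $\operatorname{sign}0$ is either fixed element of $\{-1,1\}$. Its risk and the minimal risk are

$$\mathcal R(f)=E[W\,I(A\ne\operatorname{sign}f(X))],\qquad \mathcal R^*=\inf_f\mathcal R(f).$$

The expected reward under this rule is $EW-\mathcal R(f)$, so $\mathcal R(f)-\mathcal R^*$ is the value it loses.

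### 2.2 Outcome Weighted Learning with the Gaussian Kernel

Let $k(x,x')=\exp(-\sigma^2|x-x'|^2)$ and $k_x=k(\cdot,x)$. Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. It is a separable space of continuous functions, and

$$f(x)=\langle f,k_x\rangle,\qquad \|k_x\|=1,\qquad |f(x)|\le\|f\|.$$

Given independent observations $Z_i=(X_i,A_i,R_i)$, $i=1,\dots,n$, from $P$, with empirical measure $\mathbb P_n$, the estimator in equation (3.1) of Zhao et al. is

$$\hat f_n=\operatorname*{argmin}_{f\in\mathcal H_k}\Big\{\mathbb P_n\big[W(1-Af(X))^+\big]+\lambda\|f\|^2\Big\}. \tag{2.2}$$

The parameters $\lambda,\sigma>0$ may depend on $n$. Projecting $f$ onto the span of $k_{X_1},\dots,k_{X_n}$ preserves its values at the data, so $\hat f_n$ lies in that span. The estimator is therefore the same whether $\mathcal H_k$ is built on $\mathcal X$ or on $\mathbb R^d$. We use $\mathbb R^d$.

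## 3. THEORETICAL RESULTS

### 3.1 Notation and Assumptions

As in Zhao et al., let $\eta=\mu/(\mu_1+\mu_{-1})+1/2$, with $0/0=0$, and let $\mathcal X^\pm=\{x\in\mathcal X:\pm\mu(x)>0\}$. For $x\in\mathcal X^\pm$, let $\Delta(x)$ be the Euclidean distance from $x$ to $\mathcal X^\mp$, and put $\Delta=0$ elsewhere. The law $P$ has *geometric noise exponent* $q\in(0,\infty)$ if, for some constant $C_0$,

$$E\big[\exp(-\Delta(X)^2/t)\,|2\eta(X)-1|\big]\le C_0\,t^{qd/2}\qquad\text{for all }t>0. \tag{3.1}$$

By (2.1), $|\mu(X)|\le M|2\eta(X)-1|$ almost surely.

We assume that $\mathcal X\subset\{x:|x|\le\rho\}$ for some $\rho>0$. Zhao et al. leave boundedness implicit: the approximation theorem they invoke is stated for the unit ball. Section 3.4 shows that their theorem is false without it.

If one of $\mathcal X^\pm$ is empty, we set $\Delta=2\rho$ on the other. Condition (3.1) then holds automatically for every $q$, so this convention excludes no distribution. In all cases $\Delta\le2\rho$.

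### 3.2 Excess Risk

Let $Tf=\max\{-1,\min(f,1)\}$ denote the clipped function. For measurable $g$ with $|g|\le1$, define

$$\mathcal E(g)=E\big[|\mu(X)|-\mu(X)g(X)\big]=E|\mu(X)|-E[Yg(X)]. \tag{3.2}$$

**Proposition 3.1.** *For every measurable $f$, we have $\mathcal R(f)-\mathcal R^*\le\min\{M,\mathcal E(Tf)\}$.*

*Proof.* Since $W\,I(A\ne\operatorname{sign}f)=(W-Y\operatorname{sign}f)/2$, we have $\mathcal R(f)=(EW-E[\mu\operatorname{sign}f])/2$. This is minimized by $f=\mu$, and hence

$$\mathcal R(f)-\mathcal R^*=E\big[|\mu|\,I(\operatorname{sign}f\ne\operatorname{sign}\mu)\big]\le M.$$

The integrand $|\mu|-\mu\,Tf$ of $\mathcal E(Tf)$ is nonnegative, and it is at least $|\mu|$ wherever the two signs differ. ∎

### 3.3 Risk Bound

Part (b) of the next theorem is Theorem 3.4 of Zhao et al. (2012).

**Theorem 3.2.** *Suppose that $P$ satisfies (3.1). Let $n\ge1$, $\lambda>0$, $\tau>0$ and $\sigma=\lambda^{-1/((q+1)d)}$, and put*

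$$K=(4\rho)^d+2^{1+d/2}\,8^{qd/2}MC_0,\qquad C=K+M^2+2M.$$

*The following hold on an event of probability at least $1-e^{-\tau}$.*

*(a) The excess risk satisfies*

$$\mathcal R(\hat f_n)-\mathcal R^*\le \frac{M^2}{n\lambda}+M\sqrt{\frac{8\tau}{n}}+K\lambda^{\frac q{q+1}}. \tag{3.3}$$

*(b) For all $\delta>0$ and $0<\nu<2$,*

$$\mathcal R(\hat f_n)-\mathcal R^*\le C\left[\Big(\frac1\lambda\Big)^{\frac2{2+\nu}+\frac{(2-\nu)(1+\delta)}{(2+\nu)(1+q)}}\Big(\frac1n\Big)^{\frac2{2+\nu}}+\Big(\frac1\lambda\Big)^{\frac q{q+1}}\frac\tau n+\lambda^{\frac q{q+1}}\right]. \tag{3.4}$$

The constant $C$ does not depend on $\nu$ or $\delta$. It depends on the fixed law $P$ through $M,\rho,d,q$ and $C_0$, all of which also enter the original proof.

With $\lambda=n^{-(q+1)/(2q+1)}$, part (a) gives the rate $n^{-q/(2q+1)}$. This improves on the exponent $2q/\{(4+\nu)q+2+(2-\nu)(1+\delta)\}$ obtained from (3.4). The better exponent is already known. Wang (2026) obtains it in expectation, and Steinwart & Scovel (2007, Theorem 2.8) obtain it for classification up to an arbitrarily small loss.

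The middle term of (3.4) needs care. Strong convexity gives a deviation term of order $\tau/(n\lambda)$. So does the calculation displayed by Zhao et al., because the constant in their (A.7) has order $1/\lambda$, although their (A.9) records the smaller term. The difference cannot be absorbed in $C$. If $\tau=n\lambda$ and $n\to\infty$ with $\lambda$ fixed, then $\tau/(n\lambda)=1$, while the bracket in (3.4) tends to $\lambda^{1/(q+1)}+\lambda^{q/(q+1)}$, which can be arbitrarily small. We obtain the term as stated because the deviation term in (3.3) is free of $\lambda$.

To prove Theorem 3.2, we compare $\hat f_n$ with a fixed $f_0\in\mathcal H_k$ satisfying $|f_0|\le1$. The definition of $\hat f_n$ yields

$$\mathcal E(T\hat f_n)\le\mathcal E(f_0)+\lambda\|f_0\|^2+S,\qquad S=\sup_{f\in\mathcal H_k}\Big\{(\mathbb P_n-P)\big[Y(Tf-f_0)(X)\big]-\lambda\|f\|^2\Big\}. \tag{3.5}$$

Lemma A.1 shows that $ES\le M^2/(n\lambda)$, and bounded differences control $S-ES$. Lemma A.2 constructs $f_0$. The Appendix gives each step in full.

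### 3.4 Necessity of Bounded Prognostic Variables

The next result is not used in proving Theorem 3.2. It shows that boundedness of $\mathcal X$ must be read as part of the original statement.

**Proposition 3.3.** *There is a law $P$ with $\mathcal X\subset\mathbb R$ unbounded that satisfies (3.1) for every $q$ and for which, almost surely,*

$$\mathcal R(\hat f_n)-\mathcal R^*\ge\frac1{2\log_2(n+1)}\qquad\text{for all }n,\lambda,\sigma.$$

For this law, (3.4) fails with any constant. Its right side decays polynomially when $\tau=1$ and $\lambda=n^{-\gamma}$ with $\gamma>0$ small.

## 4. DISCUSSION

Table 1 lists what each argument requires. Every step in the last column is proved in this paper, except for the bounded differences inequality.

**Table 1.** Ingredients of three analyses of OWL

| | Zhao et al. (2012) | Wang (2026) | This paper |
|---|---|---|---|
| Comparison of risks | Variational transform | Variational transform, for general losses | One pointwise inequality |
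| Stochastic error | Covering numbers, a variance bound and a quoted local Rademacher theorem | Strong convexity and concentration, following Bach (2024) | One induction and bounded differences |
| Approximation error | Quoted | Quoted | One Gaussian integral |
| Stated conclusion | (3.4) | Bound in expectation | (3.3), hence (3.4) |

The stochastic part uses only $|Y|\le M$ and $\|k_x\|\le1$, so it also applies to other bounded kernels with a separable Hilbert space. It cannot give rates faster than $n^{-1/2}$, since bounded differences ignore variance. In particular, we do not treat the separate fast rate result of Zhao et al. (their Theorem 3.5), which has additional separation assumptions.

## APPENDIX A. PROOFS

We use the following form of the bounded differences inequality (McDiarmid 1989). *If $Z_1,\dots,Z_n$ are independent, and a measurable function $S=S(Z_1,\dots,Z_n)$ changes by at most $b$ when any one argument is changed, then $\Pr\big(S>ES+b\sqrt{n\tau/2}\big)\le e^{-\tau}$ for all $\tau>0$.*

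All suprema below range over $\mathcal H_k$. They are measurable because $\mathcal H_k$ is separable and the expressions being maximized are continuous on it.

### The Stochastic Error

**Lemma A.1.** *Let $h_f(Z)=Y\,Tf(X)$ and $\Lambda>0$. For all integers $m\ge0$ and all $v\in\mathcal H_k$,*

$$V_m(v):=E\sup_f\Big\{\sum_{i=1}^m\big(h_f(Z_i)-Ph_f\big)+2\langle v,f\rangle-\Lambda\|f\|^2\Big\}\le\frac{\|v\|^2+mM^2}{\Lambda}.$$

*Proof.* For $m=0$, complete the square. For $m\ge1$, fix $Z_1,\dots,Z_{m-1}$ and write the expression in braces as $F(f)+h_f(Z)-Ph_f$, where $Z=Z_m$. The function $F$ is bounded above. With $E_Z$ denoting expectation over $Z$ alone,

$$
\begin{aligned}
2E_Z\sup_f\{F(f)+h_f(Z)-Ph_f\}
&\le E_Z\sup_f\{F(f)+2h_f(Z)\}+\sup_g\{F(g)-2Ph_g\}\\
&\le E_Z\sup_{f,g}\{F(f)+F(g)+2h_f(Z)-2h_g(Z)\}\\
&\le E_Z\sup_{f,g}\{F(f)+F(g)+2|Yf(X)-Yg(X)|\}\\
&=E_Z\Big[\sup_f\{F(f)+2Yf(X)\}+\sup_g\{F(g)-2Yg(X)\}\Big].
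\end{aligned}
$$

The first line splits the supremum, the second uses $\sup E\le E\sup$, and the third holds because clipping is 1-Lipschitz. In the last line the absolute value has been dropped, which is allowed because $f$ and $g$ can be interchanged.

Now write $Yf(X)=\langle Yk_X,f\rangle$ and average over $Z_1,\dots,Z_{m-1}$, which are independent of $Z$. The induction hypothesis and the parallelogram law give

$$V_m(v)\le\tfrac12E\big[V_{m-1}(v+Yk_X)+V_{m-1}(v-Yk_X)\big]\le\frac{\|v\|^2+E\|Yk_X\|^2+(m-1)M^2}{\Lambda}.$$

Since $\|Yk_X\|\le M$, the induction is complete. ∎

### The Approximation Error

**Lemma A.2.** *Under (3.1), for every $\sigma>0$ there is an $f_0\in\mathcal H_k$ with*

$$|f_0|\le1,\qquad \|f_0\|^2\le(4\rho\sigma)^d,\qquad \mathcal E(f_0)\le2^{1+d/2}\,8^{qd/2}MC_0\,\sigma^{-qd}.$$

*Proof.* Let $U^\pm$ be the union of the open balls with center $x\in\mathcal X^\pm$ and radius $\Delta(x)/2$. These two open sets lie in $[-2\rho,2\rho]^d$. They are disjoint, because $\Delta(x)/2+\Delta(x')/2\le|x-x'|$ whenever $x\in\mathcal X^+$ and $x'\in\mathcal X^-$. Put

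$$s=I_{U^+}-I_{U^-},\qquad c=\Big(\int_{\mathbb R^d}e^{-\sigma^2|u|^2}du\Big)^{-1}\le\sigma^d.$$

Since $|f|\le\|f\|$ and $\int|s|\le(4\rho)^d$, the linear functional $f\mapsto c\int s(y)f(y)\,dy$ is bounded on $\mathcal H_k$. It therefore equals $\langle f_0,\cdot\rangle$ for some $f_0\in\mathcal H_k$. Evaluating it first at $k_x$ and then at $f_0$ gives

$$f_0(x)=c\int s(x+u)e^{-\sigma^2|u|^2}du\in[-1,1],\qquad \|f_0\|^2=c\int s(y)f_0(y)\,dy\le(4\rho\sigma)^d.$$

If $x\in\mathcal X^\pm$, then $s(x+u)=\pm1$ for $|u|<\Delta(x)/2$. Hence

$$1\mp f_0(x)\le2c\int_{|u|\ge\Delta(x)/2}e^{-\sigma^2|u|^2}du\le2e^{-\sigma^2\Delta(x)^2/8}\,c\int e^{-\sigma^2|u|^2/2}du=2^{1+d/2}e^{-\sigma^2\Delta(x)^2/8}.$$

The integrand of $\mathcal E(f_0)$ equals $|\mu|(1\mp f_0)$ on $\mathcal X^\pm$ and vanishes elsewhere. The last assertion now follows from $|\mu|\le M|2\eta-1|$ and (3.1) with $t=8/\sigma^2$. ∎

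### Proof of Theorem 3.2

(a) Put $a=\lambda^{q/(q+1)}$ and take $f_0$ from Lemma A.2. The choice of $\sigma$ gives $\lambda\sigma^d=\sigma^{-qd}=a$, so

$$\mathcal E(f_0)+\lambda\|f_0\|^2\le Ka. \tag{A.1}$$

For any $f$ we have $W(1-Af(X))^+\ge W-Y\,Tf(X)$, with equality when $|f(X)|\le1$. Comparing the objective in (2.2) at $\hat f_n$ and at $f_0$ therefore gives

$$0\le\mathbb P_n\big[Y(T\hat f_n-f_0)(X)\big]-\lambda\|\hat f_n\|^2+\lambda\|f_0\|^2.$$

By (3.2), $\mathcal E(T\hat f_n)=\mathcal E(f_0)-P[Y(T\hat f_n-f_0)(X)]$. Adding these two relations proves (3.5).

The part of $S$ involving $f_0$ does not depend on $f$ and has mean zero. Lemma A.1 with $\Lambda=n\lambda$ thus gives $ES=V_n(0)/n\le M^2/(n\lambda)$. Moreover, $|Y(Tf-f_0)(X)|\le2M$ for every $f$, so changing one observation changes $S$ by at most $4M/n$. By the bounded differences inequality, with probability at least $1-e^{-\tau}$,

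$$S\le\frac{M^2}{n\lambda}+M\sqrt{\frac{8\tau}n}. \tag{A.2}$$

Proposition 3.1, (3.5), (A.1) and (A.2) together give (3.3).

(b) The bracket in (3.4) equals $r+\tau/(na)+a$, where

$$r=(n\lambda)^{-\frac2{2+\nu}}\,\lambda^{-\frac{(2-\nu)(1+\delta)}{(2+\nu)(1+q)}}.$$

If $\lambda>1$ then $a>1$, and if $\lambda<1/n$ then $r>1$. In either case (3.4) holds because the excess risk is at most $M\le C$. If $1/n\le\lambda\le1$, then

$$\frac1{n\lambda}\le r,\qquad \sqrt{\frac{8\tau}n}\le\sqrt2\,\Big(\frac{\tau}{na}+a\Big),$$

the latter by the inequality of arithmetic and geometric means. Substituting these into (3.3) gives (3.4). ∎

### Proof of Proposition 3.3

For $j\ge1$, let $p_j=1/\log_2(j+1)-1/\log_2(j+2)$. These numbers are decreasing and sum to one. Take $\mathcal X=\{2,3,\dots\}$, $\pi=1/2$, and

$$P(X=2j)=P(X=2j+1)=p_j/2,\qquad R=I\big(A=(-1)^X\big).$$

Then $\mu(x)=(-1)^x$ and $\Delta\equiv1$, so (3.1) holds for every $q$.

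By Section 2.2, $\hat f_n(x)=e^{-\sigma^2x^2}\sum_{i=1}^nb_ie^{2\sigma^2X_ix}$ for some real $b_i$. A linear combination of $n$ real exponentials either vanishes identically or has at most $n-1$ real zeros. This follows by induction, on dividing by one exponential and applying Rolle's theorem.

If the estimated rule is optimal at both $2j$ and $2j+1$, then $\hat f_n$ is not identically zero and has a zero in $[2j,2j+1]$. These intervals are disjoint, so this happens for at most $n-1$ indices $j$. Every other index contributes at least $p_j/2$ to the excess risk. Since the $p_j$ decrease,

$$\mathcal R(\hat f_n)-\mathcal R^*\ge\frac12\sum_{j\ge n}p_j=\frac1{2\log_2(n+1)}.\qquad∎$$
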